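# Batching Estimation of Steady-State Quantile Sensitivities: A Counterexample and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Hong showed that their kernel estimator of a quantile sensitivity keeps the rate $n^{-2/5}$ for $\phi$-mixing simulation output. They also recorded Hong's conjecture that the batching estimator remains consistent in steady state. We show that the conjecture is false under their assumptions. In a geometrically $\phi$-mixing model, batching is inconsistent at every parameter value whenever the number and size of the batches tend to infinity and successive batch sizes have bounded ratios. We then locate the boundary for aperiodic regenerative output, under marginal smoothness and cycle moment conditions. Let $\omega(t)$ be the probability that exactly one observation of a cycle lies between $t$ and the quantile $q$. Batching is consistent if $\omega(t)/(t-q)^2\to\infty$ as $t\to q$, and no finite lower bound on this ratio suffices. If $\omega(t)\ge c|t-q|^\kappa$ with $1\le\kappa<2$, its worst-case rate is exactly $n^{-(2-\kappa)/4}$. In the typical case $\kappa=1$ this is $n^{-1/4}$, compared with $n^{-1/3}$ for independent output.

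**Keywords:** quantile; sensitivity analysis; batching; steady-state simulation; lower bound

## 1. INTRODUCTION

Risk limits and service targets are often expressed through a quantile of a loss or a delay. The derivative of the quantile with respect to a model parameter tells an analyst how to adjust the system. When long-run performance is of interest, this derivative is usually estimated from one simulation run, whose observations are dependent.

Hong [1] expressed the sensitivity as a conditional expectation of the pathwise derivative. His batching estimator takes the derivative at the sample quantile of each batch and averages over batches. Its best rate for independent and identically distributed (i.i.d.) output is $n^{-1/3}$. Liu and Hong [2] introduced a kernel estimator with rate $n^{-2/5}$ for both i.i.d. and $\phi$-mixing output. In Section 4.1 of [2], they record Hong's conjecture that batching is also consistent in steady state, which was supported by a queueing experiment. Fu et al. [3] obtained faster estimators by conditional Monte Carlo, which uses more of the model's structure, and Peng et al. [4] unified the analysis of several unbatched estimators.

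The closest work to ours is Jiang and Fu [5]. Under conditions of their own, they establish asymptotic unbiasedness, consistency and a central limit theorem for perturbation analysis estimators with dependent sequences, including regenerative and $\phi$-mixing ones. Our examples show that conditions for the consistency of batching must go beyond a mixing rate and smoothness of the law of one observation.

In this article, we determine how far the steady-state results of [2] can be extended to batching. We make two contributions.

First, we disprove the conjecture under the assumptions of [2]. In our example, the kernel estimator has the same limit law as under independent sampling. Batching fails at every parameter value under the usual batch-size rules, such as about $\sqrt n$ batches of size about $\sqrt n$.

Second, for regenerative output satisfying Assumptions 1, 2 and 4 below, we give a sharp sufficient condition for consistency and matching upper and lower bounds on the worst-case rate. The rate already falls to $n^{-1/4}$ for a one-dependent sequence with bounded joint densities. Thus the advantage of the kernel estimator can be much larger than the comparison in [2] indicates.

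Section 2 gives the assumptions. Section 3 proves the upper bounds, and Section 4 constructs the examples. Section 5 concludes. Two Fourier calculations are deferred to the Appendix.

## 2. BACKGROUND

Let $L(\theta)$ be a simulation output, where $\theta$ lies in an open interval $\Theta$, and let $D(\theta)=L'(\theta)$. Fix $\alpha\in(0,1)$ and let $q_\alpha(\theta)$ be the $\alpha$-quantile of $L(\theta)$. At the parameter value under study, we write $L$, $D$, $q$ and $q'=q_\alpha'(\theta)$. Let $F$ and $g_0$ be the distribution function and density of $L$, and put $g_j(t)=g_0(t)E[D^j\mid L=t]$. The simulation produces observations $(L_i,D_i)$ distributed as $(L,D)$.

The first three assumptions collect the model conditions used in [2].

**ASSUMPTION 1:** The path $L(\cdot)$ has an integrable Lipschitz constant. For each $\theta$, $D(\theta)$ exists with probability 1, $g_0$ is continuous near $q$, and $E[D\mid L=t]$ is continuous at $q$. The quantile is differentiable and satisfies Hong's formula $q'=E[D\mid L=q]$.

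**ASSUMPTION 2:** The pair $(L,D)$ has a density, and $g_0(q)>0$. The functions $g_0^{(4)}$, $g_1^{(4)}$ and $g_2$ are continuous at $q$, and $g_1,g_1',\dots,g_1^{(4)}$ are integrable. For some $\gamma>0$, $E|D|^{2+\gamma}<\infty$ and $g_0(t)E[|D|^{2+\gamma}\mid L=t]$ is continuous at $q$.

**ASSUMPTION 3:** The observations are stationary, and their $\phi$-mixing coefficients satisfy $\sum_j\sqrt{\phi(j)}<\infty$.

To define the batching estimator, divide $n=mk$ consecutive observations into $k$ batches of size $m$. In each batch, *select* the observation whose $L$-value has rank $r=\lceil m\alpha\rceil$, breaking ties by time order. Let $D^{(1)},\dots,D^{(k)}$ be the derivatives of the selected observations. The estimator and its bias are
$$\bar D_{m,k}=\frac1k\sum_{j=1}^kD^{(j)},\qquad B_m=E[D^{(1)}]-q'.$$

For i.i.d. output, the conditional mean of $D^{(1)}$, given that the selected $L$-value is $t$, equals $E[D\mid L=t]$. Under dependence this identity can fail, because $D_i$ may carry information about the neighbors of $L_i$ and hence about its rank. We quantify this effect in the following setting.

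**ASSUMPTION 4:** The observations form the stationary version of a sequence of i.i.d. cycles. The cycle length $\tau$ is aperiodic and has a finite exponential moment. If $\tau_0$ is the length of the cycle containing observation 0, then $E[\tau_0^2\mid L_0=t]$ is bounded near $q$.

Let $\mu=E\tau$, and let $S(t)$ count the observations of a cycle with $L_i\le t$. Then $ES(t)=\mu F(t)$. Define
$$\omega(t)=\Pr\{|S(t)-S(q)|=1\}.$$
Throughout, $c$ and $C$ denote positive constants that may depend on the model and may change between occurrences.

**REMARK 1:** Typically $\omega(t)\ge c|t-q|$ near $q$. In the $M/M/1$ example of [2], busy periods with one customer already give this bound. More generally, it holds for almost every $\alpha$ if $L$ has a density and the values within a cycle are almost surely distinct. To see this, let $f_j$ be the intensity of the $L$-values of a cycle, restricted to the event that their mutual distances all exceed $1/j$. Then $f_j\uparrow\mu g_0$ almost everywhere, and $\omega(t)\ge|\int_q^tf_j|$ for $|t-q|<1/j$. The claim follows from Lebesgue's differentiation theorem.

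## 3. REGENERATIVE SIMULATION

### 3.1. Bias and Variance

We first find the probability that an observation with value $t$ is selected. Let $N_a^-(t)$ count the values at most $t$ among the $a$ observations preceding a regeneration. Let $N_b^+(t)$ be the corresponding count for the $b$ observations following it. These counts are independent. Put
$$p_{a,b}(t,y)=\Pr\{N_a^-(t)+N_b^+(t)=y\},\qquad \sigma^2(t)=\mu^{-1}\mathrm{Var}[S(t)-F(t)\tau],$$
and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density.

The following local limit bound is proved in the Appendix by the classical method of perturbing a dominant root (see Nagaev [6] and Flajolet and Sedgewick [7, Chapter IX]). The additional difficulty here is that the counts may concentrate on a sublattice as $t\to q$.

**LEMMA 1:** Suppose that Assumptions 2 and 4 hold. There is an interval $I$ around $q$ on which $g_0$ and $\sigma$ are bounded above and away from zero, with the following property. For $t\in I$, $\nu=a+b\ge1$, $y\in\mathbb Z$ and $x=(y-\nu F(t))/\sqrt\nu$,
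$$\left|p_{a,b}(t,y)-\frac{\varphi_{\sigma(t)}(x)}{\sqrt\nu}\right|\le Ce^{-|x|}\left(\frac1\nu+\frac{e^{-c\nu\omega(t)}}{\sqrt\nu}\right).$$

Let $\rho_0$ be the rank of observation 0 within its cycle. Call a cycle *cut* if it meets the batch but is not contained in it.

**LEMMA 2:** Suppose that Assumptions 1, 2 and 4 hold. Let $Y_i$ be either $D_i-q'$ or $D_i^2$, and let $Y^*$ be its value at the observation selected from the first batch. Then
$$EY^*=E\Big[Y_0\,1_{\{L_0\in I,\ \tau_0\le\sqrt m\}}\sum_{a+b=m-\tau_0}p_{a,b}(L_0,r-\rho_0)\Big]+O(m^{-1/2}).\tag{1}$$
Moreover, the selected observation lies in a cut cycle with probability $O(m^{-1/2})$.

**PROOF:** Consider the event that the selected value is outside $I$, or that a cycle meeting the batch is longer than $\sqrt m$. By Chernoff's bound for the i.i.d. cycles, its probability is $O(e^{-c\sqrt m})$. Since $E|Y^*|^{1+\gamma/2}\le Cm$, Hölder's inequality shows that every subevent of it contributes negligibly.

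Next, condition on the cycle containing the first observation and on its position, and suppose that its length is at most $\sqrt m$. The rest of the batch starts at a regeneration. By Lemma 1 with $a=0$, each member of this cycle with value in $I$ is selected with probability at most $Cm^{-1/2}$. The cycle therefore contributes at most $Cm^{-1/2}E[\tau_0|Y_0|]$, and this expectation is finite by Hölder's inequality. The last cycle is handled in the same way with $b=0$. Taking $Y_i=1$ in this argument proves the final assertion.

It remains to count the cycles contained in the batch. A cycle starts at position $a+1$ with probability $1/\mu$. Given this event and the cycle, a member with value $t$ and within-cycle rank $\rho$ is selected with probability $p_{a,m-\tau-a}(t,r-\rho)$. Here we use that ties between different cycles have probability zero. Sum over $a$ and over the members of the cycle. An expected cycle sum divided by $\mu$ is a stationary expectation, which gives Eq. (1). □

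**THEOREM 1:** Suppose that Assumptions 1, 2 and 4 hold. Then $\mathrm{Var}(\bar D_{m,k})\le C/k$, and
$$|B_m|\le\frac C{\sqrt m}+C\int_{-\infty}^{\infty}\exp\left\{-c|u|-cm\,\omega\!\left(q+\frac u{\sqrt m}\right)\right\}du.\tag{2}$$

**PROOF:** Put $x_m(t)=(r-mF(t))/\sqrt m$. On $I$, we have $|x_m(t)|\ge c\sqrt m|t-q|-1$. Apply Lemma 1 with $\nu=m-\tau_0$ and $y=r-\rho_0$, where $\tau_0\le\sqrt m$. Then $x=x_m(t)+O(\tau_0/\sqrt m)$, so the sum in Eq. (1), at $L_0=t$, equals
$$\sqrt m\,\varphi_{\sigma(t)}(x_m(t))+O\Big(e^{-c\sqrt m|t-q|}\big[\tau_0+\sqrt m\,e^{-cm\omega(t)}\big]\Big).\tag{3}$$

Take $Y_i=D_i-q'$. In the leading term, the restriction on $\tau_0$ can be removed at a cost $O(e^{-c\sqrt m})$. That term then contributes
$$\sqrt m\int_I[g_1(t)-q'g_0(t)]\varphi_{\sigma(t)}(x_m(t))\,dt=O(m^{-1/2}),$$
because $g_1(t)-q'g_0(t)=O(|t-q|)$. By the Cauchy–Schwarz inequality, $E[\tau_0|Y_0|\mid L_0=t]$ is bounded on $I$, after shrinking $I$ if necessary. Integrating the error in Eq. (3) proves Eq. (2).

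Taking $Y_i=D_i^2$ gives $E[(D^{(1)})^2]\le C$. This also bounds the covariance of adjacent batches. By Kendall's renewal theorem (Meyn and Tweedie [8, Chapter 15]), aperiodic cycle lengths with an exponential moment give geometrically decreasing strong mixing coefficients. Davydov's inequality [9] bounds a covariance by a constant times the two $L^{2+\gamma}$ norms times the mixing coefficient to the power $\gamma/(2+\gamma)$. Since $E|D^{(1)}|^{2+\gamma}\le Cm$, we obtain
$$|\mathrm{Cov}(D^{(1)},D^{(1+j)})|\le Cm\,e^{-c(j-1)m},\qquad j\ge2.$$
The sum over $j$ is bounded uniformly in $m$, which proves the variance bound. □

### 3.2. Consistency and Rate of Convergence

**THEOREM 2:** Suppose that Assumptions 1, 2 and 4 hold.

(a) If $\omega(t)/(t-q)^2\to\infty$ as $t\to q$, then $\bar D_{m,k}\to q'$ in mean square whenever $m,k\to\infty$.

(b) If $\omega(t)\ge c|t-q|^\kappa$ near $q$ for some $\kappa\in[1,2)$, then $B_m=O(m^{1/2-1/\kappa})$. With $m$ of order $n^{\kappa/2}$, the root mean square error (RMSE) is $O(n^{-(2-\kappa)/4})$.

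**PROOF:** In case (a), $m\omega(q+u/\sqrt m)\to\infty$ for each $u\ne0$, so dominated convergence applies to Eq. (2). In case (b), the integral is $O(m^{1/2-1/\kappa})$. The mean square error is therefore $O(m^{1-2/\kappa}+m/n)$, and the stated choice of $m$ balances the two terms. □

## 4. EXAMPLES

We now show that neither part of Theorem 2 can be improved. The level $\alpha\in(0,1)$ is arbitrary. We consider only large $m$, because a fixed batch size leaves a bias in general even for i.i.d. output.

In both examples, a single observation has the law
$$L\sim\mathrm{Uniform}(-\alpha,1-\alpha),\qquad D\sim\tfrac12N(-1,1)+\tfrac12N(1,1),\qquad L\text{ and }D\text{ independent}.\tag{4}$$
Thus $q=0$, $g_1\equiv0$, and Assumption 2 holds.

### 4.1. A One-Dependent Example

Let the $X_i$ be uniform on $(-\alpha,1-\alpha)$ and the $Z_i$ be standard normal, all independent. Define
$$J_i=\mathrm{sgn}(X_i+\alpha-\tfrac12),\qquad D_i=Z_i+J_{i-1}\,\mathrm{sgn}(X_i),\qquad L_i(\theta)=X_i+\theta D_i.$$
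At $\theta=0$, the $L_i$ are i.i.d. The pairs $(L_i,D_i)$ are one-dependent and have bounded finite-dimensional densities.

**THEOREM 3:** At $\theta=0$, this model satisfies Assumptions 1–4 and $\omega(t)\ge c|t|$ near 0. Its bias satisfies
$$B_m\sim\frac1{\max(\alpha,1-\alpha)}\sqrt{\frac{2\alpha(1-\alpha)}{\pi m}}.$$
For all sufficiently large $m$ and all $k$, the RMSE of $\bar D_{m,k}$ is at least $cn^{-1/4}$.

**PROOF:** The sign $J_{i-1}$ is fair and independent of $X_i$, so Eq. (4) holds. The distribution function of $L(\theta)$ is $E[F(t-\theta D)]$, with $F$ uniform. It is continuously differentiable near the quantile curve, and the implicit function theorem gives Assumption 1 with $q'=0$.

Ending a cycle at each $i$ with $J_i=1$ produces i.i.d. cycles of geometric length. Given $X_0$, the distances to the two ends of its cycle are dominated by geometric variables, so Assumption 4 holds. Cycles of length two give $\omega(t)\ge c|t|$.

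Let $i^*$ be the selected index and let $N=\#\{1\le i\le m:X_i\le0\}$. Then $X_{i^*}>0$ exactly when $N<m\alpha$. Given the order statistics, their arrangement in time is uniform, and $J_0$ is independent with mean zero. Hence
$$B_m=\frac1mE\Big[\mathrm{sgn}(X_{i^*})\sum_{1\le i\le m,\ i\ne i^*}J_i\Big].$$
Including the term $i=i^*$ changes this by at most $1/m$. Also,
$$E[J_i\mid\mathrm{sgn}(X_i)]=\frac{\alpha-1_{\{X_i\le0\}}}{\max(\alpha,1-\alpha)}.$$
Conditioning on the signs of all the $X_i$ therefore gives
$$B_m=\frac{E|m\alpha-N|}{m\max(\alpha,1-\alpha)}+O(m^{-1}).$$
The asymptotic formula follows because $N$ is binomial. The $Z_i$ contribute variance $1/k$, so the mean square error is at least $c/m+m/n\ge cn^{-1/2}$. □

**REMARK 2:** If $m\to\infty$ and $k/m\to\infty$, then $\sqrt k\,B_m\to\infty$ in this example. The usual batch confidence interval has half-width $O_p(k^{-1/2})$, so its coverage tends to zero. This includes choices with $k=o(m^2)$, for which the i.i.d. bias $O(1/m)$ would be negligible.

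### 4.2. A Counterexample to Consistency

The idea is to let most observations near the quantile occur in very close pairs. The parity of the rank then influences whether the upper or the lower member of a pair is selected. As $\theta$ changes, the pairs open and close together. The upper member consequently has a nonzero mean derivative, although the law of one observation never changes.

Fix $\kappa\in(1,2]$ and $K>0$. Choose $0<\varepsilon_0<\min(\alpha,1-\alpha)$ with $K\kappa\varepsilon_0^{\kappa-1}<1$. Put $\varepsilon_j=\varepsilon_02^{-j^2}$ and $R_j=\{t:\varepsilon_{j+1}<|t|\le\varepsilon_j\}$.

*Cells.* For each $j\ge0$, divide both $R_{2j}$ and $R_{2j+1}$ into intervals, called cells, of length $\varepsilon_02^{-10(2j+2)^2}$. The cell containing $t$ has length $O(|t|^{10})$. The intervals $(-\alpha,-\varepsilon_0)$ and $(\varepsilon_0,1-\alpha)$ are two further cells. Let $v=1$ on these two cells. On every other cell, let $v$ equal the cell average of $K\kappa|t|^{\kappa-1}$.

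*Paths.* Let $T(u)$ be the distance from $u$ to $2\mathbb Z$. Let $U$ be uniform on $(0,2)$ and let $W$ be an independent standard normal variable. A *free path* in the cell $(x_0,x_0+\ell)$ is
$$L(\theta)=x_0+\ell\,T\big(U+(W+1)\theta/\ell\big).$$
A *tight pair* in a cell of $R_j$ consists of the two paths
$$L^\pm(\theta)=x_0+\ell\,T\big(U+W\theta/\ell\pm s\big),\qquad s=\theta/\ell+o_j,$$
where $o_j=1/8$ for even $j$ and $o_j=3/8$ for odd $j$. Each free path and each tight pair uses a fresh copy of $(U,W)$.

*Cycles.* The cycles are i.i.d. and of three types, chosen with probabilities proportional to
$$\lambda_1=\int_0^{1-\alpha}v,\qquad\lambda_2=\frac12\int_{-\alpha}^0v,\qquad\lambda_3=\frac12\int_{-\alpha}^{1-\alpha}(1-v).$$

1. One free path, in a positive cell chosen in proportion to its $v$-mass.
2. Two free paths, in negative cells chosen independently in proportion to their $v$-mass.
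3. One tight pair, in a cell chosen in proportion to its $(1-v)$-mass.

The model is the stationary version of this sequence, with $\Theta=\mathbb R$.

**LEMMA 3:** At every $\theta$, the model satisfies Eq. (4) and Assumptions 1–4, with $q=q'=0$ and geometrically decreasing $\phi(j)$. Moreover, $\omega(t)\sim\mu K|t|^\kappa$ as $t\to0$.

In a tight pair in the cell containing $t$, the mean derivatives of the upper and lower members are $\psi_\theta(t)$ and $-\psi_\theta(t)$, respectively. Here $\psi_\theta(t)=1-2\{s\}$ if $s\notin\mathbb Z$, and $\psi_\theta(t)=0$ otherwise, where $\{s\}$ is the fractional part of $s$.

**PROOF:** Because $\lambda_1+2\lambda_2+2\lambda_3=1$, the type probabilities are $\mu\lambda_1,\mu\lambda_2,\mu\lambda_3$. A stationary observation thus falls in each cell with probability equal to its length. At fixed $\theta$, each argument of $T$ is uniform modulo 2 and independent of $W$. Hence $T$ is uniform, and $T'$ is an independent fair sign. The derivative of the path is $(W\pm1)T'$, which proves Eq. (4). The paths have Lipschitz constant at most $|W|+1$, and $q_\alpha(\theta)\equiv0$, so Assumption 1 holds.

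The cycle lengths are one and two, which gives Assumption 4. The indicators of cycle starts form an irreducible aperiodic two-state Markov chain, and the cycles are independent given this chain. This gives geometric $\phi$-mixing.

For $t>0$, cycles of type 1 contribute $\mu Kt^\kappa(1+o(1))$ to $\omega(t)$. For $t<0$, cycles of type 2 contribute $\mu K|t|^\kappa(1+o(1))$. A tight pair contributes only if its cell contains $t$, an event of probability $O(|t|^{10})$.

Finally, for $u\in[0,1]$ and $s\in[0,1/2]$,
$$|T(u+s)-T(u-s)|=2\min(u,s,1-u).$$
Integration, symmetry and periodicity give
$$E\max(L^+,L^-)=x_0+\ell\big[\tfrac12+\{s\}(1-\{s\})\big].$$
For $s\notin\mathbb Z$, ties have probability zero, and we may differentiate in $\theta$ by dominated convergence. This gives the mean for the upper member. The mean for the lower member follows because $E[L^++L^-]$ is constant. For $s\in\mathbb Z$, the members are tied and ordered by time, and each has mean derivative zero. □

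The next lemma, proved in the Appendix, makes the parity effect precise.

**LEMMA 4:** At every $\theta$, as $m\to\infty$,
$$B_m=(-1)^r\,m^{1/2-1/\kappa}\left[\int_{-\infty}^\infty\psi_\theta(um^{-1/\kappa})H(u)\,du+o(1)\right].\tag{5}$$
Here $\psi_\theta$ is extended by zero, and
$$H(u)=(1-\alpha)^2e^{-2K|u|^\kappa}\varphi_{\sigma(0)}\big(u1_{\{\kappa=2\}}\big).$$

**THEOREM 4:** For every $\alpha\in(0,1)$, $\kappa\in(1,2]$ and $K>0$, the model satisfies Assumptions 1–4 at every $\theta$, with $\omega(t)\ge K|t|^\kappa$ near 0.

(a) At $\theta=0$, for all sufficiently large $m$ and all $k$, we have $|B_m|\ge cm^{1/2-1/\kappa}$, and the RMSE of $\bar D_{m,k}$ is at least $cn^{-(2-\kappa)/4}$.

(b) Let $\kappa=2$ and $m_n,k_n\to\infty$. Then $\bar D_{m_n,k_n}$ does not converge in probability to $q'$ at $\theta=0$. If $m_{n+1}/m_n$ is bounded, this convergence fails at every $\theta\in\mathbb R$.

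**PROOF:** The first assertion follows from Lemma 3 and $\mu>1$.

At $\theta=0$, the function $\psi_0$ equals $3/4$ or $1/4$ on every $R_j$. Since $H>0$, Eq. (5) gives the bias bound.

For the variance, condition on the cycle structure, the cells, and the arguments of $T$ modulo 2. This determines the selected observations, while the variables $W$ remain i.i.d. standard normal. If a selected observation belongs to an uncut cycle, its $W$ appears in $\bar D_{m,k}$ with coefficient $\pm1/k$. By Lemma 2, the variance is at least $1/(2k)$ for large $m$. The mean square error is therefore at least
$$c(m^{1-2/\kappa}+m/n)\ge cn^{-(2-\kappa)/2}.$$
This proves (a).

For (b), the variance tends to zero by Theorem 1, so it suffices to show that $B_{m_n}\not\to0$. At $\theta=0$, this follows from (a).

Now fix any $\theta$. The values of $s$ on $R_{2j}$ and $R_{2j+1}$ differ by $1/4$. One of them is at distance at least $1/8$ from $\frac12\mathbb Z$. Thus, on infinitely many $R_j$, the function $\psi_\theta$ is a constant of absolute value at least $1/4$.

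For each such large $j$, the ratio condition provides an $m_n$ within a fixed factor of $(\varepsilon_j\varepsilon_{j+1})^{-1}$. Since $\varepsilon_j/\varepsilon_{j+1}\to\infty$, every fixed $u\ne0$ eventually satisfies $um_n^{-1/2}\in R_j$ along this subsequence. Equation (5) gives
$$\limsup_{n\to\infty}|B_{m_n}|\ge\frac14\int_{-\infty}^\infty H(u)\,du>0.\qquad\square$$

**REMARK 3:** The dependence in these examples does not affect the limit law of the kernel estimator. For any bounded function $f$, the variables $D_if(L_i)$ are uncorrelated. In Section 4.1, this holds because $Z_i$ and $J_{i-1}$ have mean zero and are independent of $X_i$ and of all later observations. For a tight pair, it holds because $E[(W+1)(W-1)]=0$. The variance inflation factor in Theorem 4 of [2] therefore equals one, and the kernel estimator attains $n^{-2/5}$ with its i.i.d. limit law.

**REMARK 4:** The oscillation of the paths is used only to obtain failure at every $\theta$. Replacing each path by its tangent $L_i(0)+\theta D_i(0)$ gives a linear portfolio model with the same observations, and hence the same failure, at $\theta=0$.

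## 5. CONCLUSIONS

The conditions under which the kernel estimator converges at rate $n^{-2/5}$ in steady state do not guarantee even the consistency of batching. For the regenerative output considered here, the threshold is quadratic decay of $\omega$. Under $\omega(t)\ge c|t-q|^\kappa$ with $1\le\kappa<2$, the worst-case rate of batching is $n^{-(2-\kappa)/4}$, although particular models can do better. Our upper bounds use regeneration, and we have not proved a counterpart for general $\phi$-mixing output.

## APPENDIX

**PROOF OF LEMMA 1:** It suffices to treat large $\nu$, since the remaining values can be absorbed into $C$.

*Step 1: The transforms.* Put $M_j^\pm(t,z)=Ee^{zN_j^\pm(t)}$. Conditioning on the adjacent cycle gives
$$\sum_{j\ge0}w^jM_j^\pm(t,z)=\frac{E\sum_{j=0}^{\tau-1}w^je^{zN_j^\pm(t)}}{1-E[w^\tau e^{zS(t)}]}.\tag{6}$$
For some $c_0>0$, the numerator and denominator are analytic on $|w|<e^{c_0}$, $|\mathrm{Re}\,z|<c_0$. They are continuous in $t$, locally uniformly in $(w,z)$.

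Let $\Gamma\subset\mathbb Z^2$ be the group generated by the support of $(\tau,S(q))$. By aperiodicity, $\Gamma=\mathbb Z(1,d)+\mathbb Z(0,h)$ for integers $d$ and $h\ge0$. If $h=0$, then $S(q)=d\tau$ and $\alpha=d$, which is impossible. Thus $\Gamma$ has rank two, and in particular $\sigma(q)>0$.

At $t=q$ and $z=\mathrm i\xi$, the denominator in Eq. (6) vanishes at a point $|w|\le1$ exactly when $w^\tau e^{\mathrm i\xi S(q)}=1$ almost surely. Modulo $2\pi$, this means
$$\xi=\xi_l:=2\pi l/h,\qquad w=e^{\mathrm i\beta_l},\qquad\beta_l:=-d\xi_l,\qquad0\le l<h.$$
These zeros are simple, since the derivative in $w$ has modulus $\mu$.

By Rouché's theorem, there is an $R>1$ such that, for $(t,z)$ near $(q,\mathrm i\xi_l)$, the denominator has exactly one zero $e^{-\Lambda(t,z)}$ in $|w|\le R$. We take the branch with $\Lambda(q,\mathrm i\xi_l)=-\mathrm i\beta_l$. It is analytic in $z$ and satisfies
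$$Ee^{zS(t)-\Lambda(t,z)\tau}=1.\tag{7}$$
Taking the residue in Eq. (6), with remainder $O(R^{-j})$, gives
$$M_j^\pm(t,z)=A_j^\pm(t,z)e^{j\Lambda(t,z)}.\tag{8}$$
On sufficiently small neighborhoods, the $A_j^\pm$ are analytic in $z$, uniformly bounded, and uniformly convergent to continuous functions $A_\infty^\pm$. Also $A_j^\pm(t,0)=1$.

Fix a small $\eta>0$. If $\mathrm{Im}\,z$ lies outside the arcs $|\xi-\xi_l|\le\eta$, compactness and Cauchy's estimate give $|M_j^\pm|\le Ce^{-cj}$, provided $|t-q|$ and $|\mathrm{Re}\,z|$ are small.

Let $z_0=\nu^{-1/2}$ if $x\ge0$, and $z_0=-\nu^{-1/2}$ otherwise. With $z=z_0+\mathrm i\xi$, inversion over one period gives
$$p_{a,b}(t,y)=\frac1{2\pi}\int M_a^-(t,z)M_b^+(t,z)e^{-zy}\,d\xi.\tag{9}$$
Here $|e^{-zy}|=e^{-|x|-\nu z_0F(t)}$. The part outside the arcs is therefore $O(e^{-|x|-c\nu})$.

*Step 2: The arc around zero.* Differentiating Eq. (7) yields
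$$\Lambda(t,z)=F(t)z+\tfrac12\sigma^2(t)z^2+O(|z|^3).$$
Moreover, $A_a^-A_b^+=1+O(|z|)$. For small $\eta$, the integrand in Eq. (9) thus differs from $\exp\{-\sqrt\nu xz+\nu\sigma^2(t)z^2/2\}$ by at most
$$Ce^{-|x|}(|z|+\nu|z|^3)e^{-c\nu\xi^2}.$$
Extending the Gaussian integral to the whole line, we find that this arc contributes
$$\nu^{-1/2}\varphi_{\sigma(t)}(x)+O(e^{-|x|}/\nu).\tag{10}$$

*Step 3: The other arcs.* Fix $l\ne0$. Write $\Lambda(t,z)=\lambda-\mathrm i\beta$ and $Q=1-\cos(\xi S(t)+\beta\tau)$. Taking real parts in Eq. (7), and using Eq. (7) at $z_0$, gives
$$E[e^{z_0S(t)-\lambda\tau}Q]=Ee^{z_0S(t)-\lambda\tau}-Ee^{z_0S(t)-\Lambda(t,z_0)\tau}.$$
It follows that $\lambda\le\Lambda(t,z_0)=O(\nu^{-1/2})$, and that the right side is at most $C[\Lambda(t,z_0)-\lambda]$. The exponential weight on the left is bounded below on $\{\tau\le\sqrt\nu\}$. Hence
$$\Lambda(t,z_0)-\lambda\ge cEQ-Ce^{-c\sqrt\nu}.\tag{11}$$

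Choose two linearly independent support points of $(\tau,S(q))$. For $t$ near $q$, their probabilities under $(\tau,S(t))$ stay bounded below. Since $(\xi,\beta)$ is close to $(\xi_l,\beta_l)$, these two points give
$$EQ\ge c\Delta^2,\qquad\Delta=|\xi-\xi_l|+|\beta-\beta_l|.$$
Next, $\xi_lS(t)+\beta_l\tau\equiv\xi_l[S(t)-S(q)]$ modulo $2\pi$. The inequality $1-\cos(u+u')\le2(1-\cos u)+u'^2$ gives
$$(1-\cos\xi_l)\,\omega(t)\le2EQ+\Delta^2E\tau^2\le C\,EQ.$$
Combine these bounds with Eq. (11) and $\nu[\Lambda(t,z_0)-z_0F(t)]=O(1)$. The integrand in Eq. (9) is then bounded in modulus by
$$C\exp\{-|x|-c\nu(\xi-\xi_l)^2-c\nu\omega(t)\}.\tag{12}$$
Integration completes the proof. □

**PROOF OF LEMMA 4:** Apply Eq. (1) with $Y_i=D_i$. Free paths contribute zero, because their derivatives have mean zero given the type and all the $L$-values of their cycle.

For a tight pair, replace the argument $L_0$ of $p_{a,b}$ by an independent uniform point $t$ in the same cell. Each $p_{a,b}$ changes by at most the expected number of other observations in that cell, which is $O(m\ell)$. For cells meeting $[-m^{-1/3},m^{-1/3}]$, the total error is $O(m^{2-10/3})$. The other cells contribute negligibly by Lemma 1. Observations from tight pairs have density $1-v$, so Lemma 3 gives
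$$B_m=\frac12\int_I(1-v(t))\psi_\theta(t)\sum_{a+b=m-2}\big[p_{a,b}(t,r-2)-p_{a,b}(t,r-1)\big]dt+O(m^{-1/2}).\tag{13}$$

The support of $(\tau,S(0))$ is $\{(1,0),(2,0),(2,2)\}$. Thus $h=2$, we may take $d=0$, and the only arcs are those around $0$ and $\pi$. By Eq. (10), everything outside the second arc contributes $O(m^{-1}e^{-c\sqrt m|t|})$ to each difference in Eq. (13). Its total contribution to $B_m$ is $O(m^{-1/2})$.

Let $p^*_{a,b}$ denote the contribution of the arc around $\pi$ to Eq. (9). The count $S(0)$ is always even, and a cycle has at most two members. Therefore $\Pr\{S(t)\text{ is odd}\}=\omega(t)$, and
$$Ee^{(\mathrm i\pi+\zeta)S(t)-\lambda\tau}=Ee^{\zeta S(t)-\lambda\tau}-(2+o(1))\omega(t)$$
as $(t,\zeta,\lambda)\to0$. Comparing the two roots of Eq. (7) gives
$$\Lambda(t,\mathrm i\pi+\zeta)=\Lambda(t,\zeta)-(2/\mu+o(1))\omega(t).\tag{14}$$

To find the amplitudes in Eq. (8), note that $N_j^\pm(0)$ is odd exactly when its far endpoint splits a cycle of two negative values. Every negative observation belongs to such a cycle. By the renewal theorem, the probability of a split tends to $\alpha/2$. Hence
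$$A_\infty^\pm(0,\mathrm i\pi)=\lim_{j\to\infty}E(-1)^{N_j^\pm(0)}=1-\alpha.$$

Now fix $u$, set $t=um^{-1/\kappa}$, and let $y\in\{r-2,r-1\}$. Then $\nu\omega(t)\to\mu K|u|^\kappa$ and $x\to-u1_{\{\kappa=2\}}$. Rescale $\xi-\pi$ by $\sqrt\nu$ in Eq. (9). Equations (8) and (14), with Eq. (12) as a dominating bound, give
$$(-1)^y\sqrt m\,p^*_{a,b}(t,y)\longrightarrow H(u),$$
uniformly over $a,b\ge\sqrt m$ with $a+b=m-2$. The remaining pairs $(a,b)$ form a vanishing fraction of the sum. For all pairs and all $t\in I$, Eq. (12) bounds the left side in modulus by $Ce^{-c|u|^\kappa}$.

Substitute $t=um^{-1/\kappa}$ in Eq. (13) and apply dominated convergence to the error, using $|\psi_\theta|\le1$. Since $\kappa>1$, we have $v(t)\to0$ as $t\to0$, and $m^{-1/2}=o(m^{1/2-1/\kappa})$. This proves Eq. (5). □

## REFERENCES

[1] L.J. Hong, Estimating quantile sensitivities, Oper Res 57 (2009), 118–130.

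[2] G. Liu and L.J. Hong, Kernel estimation of quantile sensitivities, Naval Res Logist 56 (2009), 511–525.

[3] M.C. Fu, L.J. Hong, and J.-Q. Hu, Conditional Monte Carlo estimation of quantile sensitivities, Management Sci 55 (2009), 2019–2027.

[4] Y. Peng, M.C. Fu, P.W. Glynn, and J.-Q. Hu, On the asymptotic analysis of quantile sensitivity estimation by Monte Carlo simulation, Proceedings of the 2017 Winter Simulation Conference, 2017.

[5] G. Jiang and M.C. Fu, Quantile sensitivity estimation for dependent sequences, J Appl Probab 53 (2016), 715–732.

[6] S.V. Nagaev, Some limit theorems for stationary Markov chains, Theory Probab Appl 2 (1957), 378–406.

[7] P. Flajolet and R. Sedgewick, Analytic combinatorics, Cambridge University Press, Cambridge, 2009.

[8] S.P. Meyn and R.L. Tweedie, Markov chains and stochastic stability, 2nd ed., Cambridge University Press, Cambridge, 2009.

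[9] Yu.A. Davydov, Convergence of distributions generated by stationary stochastic processes, Theory Probab Appl 13 (1968), 691–696.
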